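# A short proof of Craven's second order conditions for K-invex functions

Claude

*Autonomous unpublished manuscript*

Craven proved a necessary condition and a sufficient condition, both of second order, for a function $f:\mathbb R^n\to\mathbb R^r$ to be $K$-invex near a point $u$. In his theorem $K$ is a closed pointed convex cone, $f$ and the kernel $\eta$ are twice continuously differentiable, and $\eta(u,u)=0$. This note derives both conditions by rescaling a single residual and passing to the limit, with no dual cone and no separation theorem. The proof does not need $K$ to be convex, and second order expansions at $u$ can replace the smoothness assumption.

## 1. Introduction

A *cone* here is a set $K\subset\mathbb R^r$, not necessarily convex, with $0\in K$ and $tK\subset K$ for all $t>0$. It is *pointed* if $K\cap(-K)=\{0\}$. Let $f:\mathbb R^n\to\mathbb R^r$ be differentiable at $u$. Following Craven [2], call $f$ *$K$-invex in a neighbourhood at $u$*, with respect to a kernel $\eta:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$, if

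$$f(x)-f(u)-f'(u)\eta(x,u)\in K \tag{1}$$

for all $x$ sufficiently close to $u$. The scalar notion, with $K=\mathbb R_+$, is due to Hanson [6].

The interest of (1) comes from the problem

$$\text{minimize } f_0(x)\quad\text{subject to}\quad -g(x)\in S, \tag{2}$$

where $S\subset\mathbb R^m$ is a convex cone. The following result and its proof are those of [6] and [2, Theorem 1]. They are recalled only as motivation.

**THEOREM 1.** *Let $f=(f_0,g)$ be differentiable at a feasible point $u$ of (2), and let $K=\mathbb R_+\times S$. Suppose that $\lambda=(1,\theta)$ satisfies $\theta^TS\subset\mathbb R_+$, $\lambda^Tf'(u)=0$ and $\theta^Tg(u)=0$. If $f$ is $K$-invex in a neighbourhood at $u$, then $u$ is a local minimum of (2).*

*Proof.* For feasible $x$ near $u$,

$$f_0(x)-f_0(u)\ \ge\ \lambda^T\big[f(x)-f(u)\big]=\lambda^T\big[f(x)-f(u)-f'(u)\eta(x,u)\big]\ \ge\ 0. \qquad\square$$

The main result of [2], its Theorem 2, tests (1) by means of first and second derivatives. Later work has often asked whether some kernel exists. Craven and Glover [3] and Ben-Israel and Mond [1] characterize scalar invex functions as those whose stationary points are global minima. Ha and Luu [5] obtain invexity from constraint qualifications, and Nishioka [8] constructs explicit kernels. Craven's theorem instead concerns the expansion of a given kernel, and the simplest earlier proof of it that I know is the original one.

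That proof applies each functional of the dual cone $K^*$ to the Taylor expansion of (1), takes a scalar limit, and returns to $K$ through the separation theorem $K^{**}=K$. It does this for the linear terms and again for the quadratic terms. For the converse it reverses the argument and asserts that the quadratic terms dominate, which requires uniformity over all directions.

The proof in Section 2 uses one fact throughout: *a set that is closed and invariant under positive scaling contains every limit of positive multiples of its points.* Applied to $K$, this gives the necessary condition. Applied to $\mathbb R^r\setminus\operatorname{int}K$, it gives the sufficient condition. The second set is usually not convex, so the two halves become the same argument only after duality is dropped.

The ingredients are old, and the contribution is the shorter route. The expansion, and the treatment of linear terms before quadratic ones, are Craven's. Extracting a convergent sequence of unit directions is the classical device for second order sufficiency; see McCormick [7]. Second order conditions for cone-ordered functions have also been obtained by scalarizing with an oriented distance [4], which is not needed here.

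## 2. Second order conditions for K-invexity

Fix $u$ and put $B=f'(u)$. Assume that $\eta(u,u)=0$ and that, as $v\to0$,

$$f(u+v)=f(u)+Bv+\tfrac12v^TM_\bullet v+o(\|v\|^2), \tag{3}$$

$$\eta(u+v,u)=Av+\tfrac12v^TQ_\bullet v+o(\|v\|^2). \tag{4}$$

Here $A$ is an $n\times n$ matrix, and $v^TM_\bullet v\in\mathbb R^r$ and $v^TQ_\bullet v\in\mathbb R^n$ are vectors of quadratic forms, with components $v^TM_kv$ and $v^TQ_kv$. By Taylor's theorem, these expansions exist when $f$ and $\eta$ are twice continuously differentiable. Write

$$H(v)=v^T(M_\bullet-BQ_\bullet)v:=v^TM_\bullet v-B\,(v^TQ_\bullet v).$$

As in [2], $M_\bullet-BQ_\bullet$ is *$K$-positive semidefinite* if $H(v)\in K$ for all $v$. It is *$K$-positive definite* if $H(v)\in\operatorname{int}K$ for all $v\ne0$.

**THEOREM 2.** *Let $K\subset\mathbb R^r$ be a cone, and let $f$ and $\eta$ satisfy (3) and (4), with $\eta(u,u)=0$.*

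*(a) Suppose that $K$ is closed and pointed, and that $f$ is $K$-invex in a neighbourhood at $u$ with respect to $\eta$. Then $(A-I)v$ lies in the nullspace of $B$ for every $v$. Subtracting this term from $\eta$ preserves (1) and gives*

$$\eta(u+v,u)=v+\tfrac12v^TQ_\bullet v+o(\|v\|^2). \tag{5}$$

*Moreover, $M_\bullet-BQ_\bullet$ is $K$-positive semidefinite.*

*(b) Suppose that $\eta$ has the form (5) and that $M_\bullet-BQ_\bullet$ is $K$-positive definite. Then $f$ is $K$-invex in a neighbourhood at $u$ with respect to $\eta$.*

*Proof.* Put $L=B(I-A)$. By (3) and (4), the left side of (1) at $x=u+v$ is

$$h(v)=Lv+\tfrac12H(v)+o(\|v\|^2),\qquad h(0)=0. \tag{6}$$

(a) Fix $v$. For small $t>0$ we have $h(tv)\in K$. Since $K$ is a closed cone,

$$Lv=\lim_{t\downarrow0}\,h(tv)/t\in K.$$

The same holds for $-v$, so $Lv\in K\cap(-K)=\{0\}$. Thus $B(A-I)=0$, and subtracting $(A-I)v$ from $\eta$ gives (5) without changing $h$. Since $L=0$,

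$$H(v)=\lim_{t\downarrow0}\,2h(tv)/t^2\in K.$$

(b) Here $A=I$, so $L=0$. If the conclusion fails, then since $h(0)=0\in K$ there are $t_j\downarrow0$ and unit vectors $w_j$ with $h(t_jw_j)\notin K$. Pass to a subsequence along which $w_j\to w$, so that $\|w\|=1$. By (6) and the continuity of $H$,

$$H(w)=\lim_{j\to\infty}\,2h(t_jw_j)/t_j^2 .$$

This is a limit of points outside $K$, so $H(w)\notin\operatorname{int}K$, contrary to the hypothesis. $\square$

When $K$ is closed, pointed and convex, and $f$ and $\eta$ are twice continuously differentiable, (a) and (b) are the two assertions of [2, Theorem 2]. Part (b) together with Theorem 1 gives Craven's second order sufficient condition for a local minimum of (2).

## 3. Examples

Besides (6), the proof uses that $K$ is closed, that $K$ is pointed, and that the unit sphere of the domain is compact. The first three examples show that none of these can be omitted. In each example with a specified function, $u=0$.

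**Closedness.** Let $K=\{(a,b):b>0\}\cup\{0\}$, a pointed convex cone that is not closed. Take $f(x)=(x^2,x^4)$ and $\eta(x,0)=x$ on $\mathbb R$. Then $h(v)=(v^2,v^4)\in K$ for all $v$. However, $H(1)=(2,0)\notin K$, so (a) fails.

**Pointedness.** Let $K=\mathbb R$, $f(x)=x$ and $\eta=0$. Then (1) holds. The nullspace of $B=1$ is trivial, so $\eta$ cannot be brought to the form (5), and (a) fails.

**Compactness.** Replace $\mathbb R^n$ by $\ell^2$, and take

$$K=\mathbb R_+,\qquad \eta(x,0)=x,\qquad f(x)=\sum_{k\ge1}x_k^2/k-\|x\|^4 .$$

Then $B=0$ and $H(v)=2\sum_k v_k^2/k>0$ for $v\neq0$. But if $e_k$ is the $k$th unit coordinate vector, then $2k^{-1/2}e_k\to0$ while $h(2k^{-1/2}e_k)=-12/k^2<0$. So (b) fails.

**The gap between (a) and (b).** Let $K=\mathbb R_+$ and $\eta(x,0)=x$ on $\mathbb R$. The functions $x^4$ and $-x^4$ both have $B=0$ and $H=0$, and only the first satisfies (1) near $0$. Thus semidefiniteness is not sufficient, and definiteness is not necessary.

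**A cone with trivial dual.** Let $K\subset\mathbb R^2$ be the union of the three closed sectors of half-angle $\pi/12$ about the directions $0$, $2\pi/3$ and $4\pi/3$. This cone is closed and pointed and has nonempty interior, so both parts of Theorem 2 apply to it. Its convex hull is the whole plane. Hence $K^*=\{0\}$, and testing (1) against the dual cone gives no information.
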